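\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Edges}{\mathscr{E}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Separable Contraction Metrics and Uniqueness of Equilibria in Discrete-Time Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a discrete-time network has a separable contraction metric, i.e.\ a sum or maximum of terms that each involve one node. A \emph{lift} of a network consists of finitely many copies, with like nodes permuted among the copies and some held at constant values. For $C^1$ dynamics that map a compact product of convex sets into its interior, with a compact input set, we prove that a uniformly bounded separable metric exists if and only if every lift built from sufficiently small perturbations has exactly one equilibrium. The metric can always be taken to be an $\ell_p$ sum of local norms. For strongly connected networks of scalar nodes with nonvanishing couplings, other than a single cycle, no perturbation is needed. The best rate certifiable on all compact sets then equals the supremum of the spectral radii at equilibria of lifts, whenever either is below one. For positive couplings we express this rate by an entropy formula. Monotone examples show that the usable exponents can be confined near any given $p$, and that a contracting network may have no separable metric at all.
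\end{abstract}

\section{Introduction}

A contraction metric is a measure of small displacements that decreases along every solution of a system \cite{lohmiller,forni}. For a large network, one would like the metric to be \emph{separable}, so that each node holds one term and that term depends only on the node's own state. This paper asks when such a metric exists for a network
\begin{equation}\label{eq:sys}
x_{t+1}=a(x_t,u_t),
\end{equation}
with state $x_t\in X\subset\R^n$ and input $u_t\in U\subset\R^m$.

The question is motivated by the work of Revay, Umenberger and Manchester \cite{revay}, who use a separable $\ell_1$ metric to identify contracting and monotone networks by distributed convex optimization. They ask which systems this excludes, and note that characterizing the contracting monotone systems with separable metrics is an open problem. Manchester and Slotine posed the problem earlier in continuous time \cite[Problem 3]{manchester}.

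There is a simple necessary condition. Run several copies of \eqref{eq:sys} side by side, and after each step permute the copies of each node. A separable metric does not notice the permutation, so the enlarged system is contracting and cannot have two equilibria. Our main result is that on a compact invariant domain, and up to small perturbations, this is the only obstruction.

\subsection{Separable Metrics and Monotone Systems}

Stable positive linear systems have diagonally weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ Lyapunov functions \cite{berman}. For nonlinear monotone systems, constructions of separable Lyapunov functions and limits on their existence are given in \cite{dirr}. Sufficient conditions for separable metrics include weak coupling \cite{russo}, bounds on weighted row or column sums of the Jacobian \cite{coogan}, and conditions for linearly coupled nodes \cite{manchester}. The converse theorems of \cite{kawano} produce diagonal metrics, but each weight depends on the state of the whole network. We are not aware of a published necessary and sufficient condition for local weights.

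\subsection{Converse Theorems}

Bessaga \cite{bessaga} proved that if every iterate of a map has a unique fixed point, then the map is a contraction in some complete metric; see \cite{daskalakis} for later refinements. That metric has no particular structure. Theorem~\ref{thm:main} below is a network counterpart, with lifts in place of iterates.

In linear robust control, diagonal scaling becomes exact when the uncertainty is time-varying \cite{khammash,shamma,megretski} or acts on copies of the system \cite{bercovici}. A recent similarity theorem of this kind is \cite{shalit}. In those results a norm is part of the problem data. Here it has to be produced. The mechanism comes from Banach space theory, where symmetry under permutations leads to $\ell_p$ norms, as in Krivine's theorem \cite{krivine} and the characterization of multiplicative norms by Aubrun and Nechita \cite{aubrun}. We prove the version that we need.

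\subsection{Contributions}

We establish the following results.
\begin{enumerate}
\item On a compact invariant domain (Assumption~\ref{as:compact}), with nodes of any dimension and without monotonicity, a uniformly bounded separable metric exists exactly when all slightly perturbed lifts have a unique equilibrium (Theorem~\ref{thm:main}).
\item For strictly coupled scalar nodes (Assumption~\ref{as:scalar}), eigenvalues at equilibria of unperturbed lifts determine which rates below one can be certified on all compact sets. Weighted $\ell_p$ metrics with polynomial weights do as well as any separable metric (Theorem~\ref{thm:scalar}).
\item For scalar nodes with positive couplings, the best $\ell_p$ rate is given by an entropy formula that involves no copies. For a given model, the joint search for $p$ and the weights is convex (Theorem~\ref{thm:entropy}).
\end{enumerate}
Examples show that the usual choices $p=1,2,\infty$ do not suffice, even together.

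\section{Preliminaries and Problem Setup}

\subsection*{Notation}
The Euclidean norm and its induced matrix norm are written $|\cdot|$. If a vector $\xi$ is partitioned into node blocks, $|\xi|_p$ is the $\ell_p$ norm of the Euclidean norms of its blocks, and $|M|_p$ is the induced norm. The spectral radius is $r(M)$, and $\bm 1$ is a vector of ones. Throughout, $s=1/p\in[0,1]$.

\subsection{Network Structure}

The state is $x=(x^1,\dots,x^N)\in X=X^1\times\dots\times X^N$, where $X^i\subset\R^{n_i}$ is convex with nonempty interior. Either all $X^i$ are open, or all $X^i$ and $U$ are compact. The map $a:X\times U\to X$ and its Jacobian $A=\partial a/\partial x$, with blocks $A^{ij}$, are continuous.

We fix a directed graph with edge set $\Edges$ such that $a^i$ depends on $x^j$ only if $(j,i)\in\Edges$. Then $j$ is \emph{upstream} of $i$ and $i$ is \emph{downstream} of $j$; self-loops count. The graph is taken to be strongly connected: any two nodes, equal or not, are joined by a directed walk of positive length. This alone is no restriction, since the complete graph with self-loops qualifies. The main results use one of two assumptions.

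\begin{assumption}[Compact Domain]\label{as:compact}
The sets $X^i$ and $U$ are compact, and $a(X\times U)$ lies in the interior of $X$.
\end{assumption}

\begin{assumption}[Strictly Coupled Scalar Nodes]\label{as:scalar}
Each $X^i$ is an open interval, $A^{ij}$ vanishes nowhere for $(j,i)\in\Edges$, and some node has at least two upstream neighbours.
\end{assumption}

\subsection{Separable Contraction Metrics}

A system is \emph{contracting} if there are $C$ and $\beta<1$ such that $|x_t-x'_t|\le C\beta^t|x_0-x'_0|$ for any two solutions with the same input.

\begin{definition}[Separable Metric]\label{def:sep}
Let $q>0$. Let $v^i(x^i,\delta^i)$ be real functions with $v^i(x^i,0)=0$ and $v^i(x^i,\delta^i)\ge\mu^i(x^i)|\delta^i|^q$, where $\mu^i(x^i)>0$. Then $V=\sum_iv^i$ or $V=\max_iv^i$ is a \emph{separable metric with rate $\beta$ on} $S\subset X\times U$ if
\begin{equation}\label{eq:metric}
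V\big(a(x,u),A(x,u)\delta\big)\le\beta^qV(x,\delta)
\end{equation}
for all $(x,u)\in S$ and $\delta\in\R^n$. It is \emph{uniformly bounded} if $\mu|\delta^i|^q\le v^i\le\mu^{-1}|\delta^i|^q$ for a constant $\mu>0$.
\end{definition}

No continuity, convexity or homogeneity is required. The metrics that we construct have a much more special form.

\begin{definition}[$\ell_p$ Metric]
Let $\|\cdot\|_{x^i}$ be norms on $\R^{n_i}$ that depend continuously on $x^i$. The function
\begin{equation}\label{eq:lp}
V(x,\delta)=\big|\big(\|\delta^1\|_{x^1},\dots,\|\delta^N\|_{x^N}\big)\big|_p
\end{equation}
is an \emph{$\ell_p$ metric with rate $\beta$ on $S$} if \eqref{eq:metric} holds with $q=1$.
\end{definition}

In that case $V^p$, or $V$ itself if $p=\infty$, is separable. For scalar nodes, $V=|E(x)\delta|_p$ with $E(x)=\diag(\theta^i(x^i))$ and positive weights $\theta^i$.

\subsection{Lifts}

\begin{definition}[Lift]
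Take $K$ copies of \eqref{eq:sys}, with states $x^{[k]}$ and constant inputs $u^{[k]}$. For each node $i$, choose an injection $\pi_i$ from a subset of $\{1,\dots,K\}$ into $\{1,\dots,K\}$. The corresponding \emph{lift} is the system on $X^K$ given by
\begin{equation}\label{eq:lift}
x^{[k],i}_{t+1}=\begin{cases}
a^i\big(x_t^{[l]},u^{[l]}\big), & \pi_i(k)=l,\\
c^{ki}, & \pi_i(k)\text{ undefined},
\end{cases}
\end{equation}
where the \emph{clamped} values $c^{ki}\in X^i$ are constants.
\end{definition}

Thus each computed node state is passed to at most one copy of the same node. Clamping turns a neighbour into an exogenous signal. The Jacobian of \eqref{eq:lift} is $\Pi\bm A$, where $\bm A=\diag(A(x^{[k]},u^{[k]}))$ and the \emph{wiring} $\Pi$ is a block partial permutation matrix. We set
\[
\rho_*=\sup\{r(\Pi\bm A):\text{all equilibria of all lifts}\}.
\]

Under Assumption~\ref{as:compact}, the \emph{$\epsilon$-perturbed network} is
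\begin{equation}\label{eq:pert}
a_\epsilon\big(x,(u,d,\Delta)\big)=a(x,u)+d+\Delta x,
\end{equation}
where $|d|,|\Delta|\le\epsilon$ and $\Delta^{ij}=0$ for $(j,i)\notin\Edges$. We consider only $\epsilon$ small enough that $a_\epsilon$ takes values in $X$. In a lift of $a_\epsilon$, each copy has its own constant $(u,d,\Delta)$.

\subsection{Problem Statement}
Given \eqref{eq:sys}, we wish to determine:
\begin{itemize}
\item which property of the dynamics is equivalent to the existence of a separable metric;
\item which form of metric is enough to search over;
\item what rate can be certified, and what is lost by fixing $p=1$ as in \cite{revay}.
\end{itemize}

\section{Existence of Separable Metrics}

In this section we characterize the existence of separable metrics in terms of lifts. Monotonicity is not assumed.

\subsection{Uniqueness of Equilibria}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:compact}, the following are equivalent:
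\begin{enumerate}[(a)]
\item there is a uniformly bounded \textbf{separable metric} on $X\times U$ with rate below one;
\item for some $p\in[1,\infty]$ there is an \textbf{$\ell_p$ metric} on $X\times U$ with rate below one;
\item for some $\epsilon>0$, every lift of $a_\epsilon$ is \textbf{contracting};
\item for some $\epsilon>0$, every lift of $a_\epsilon$ has \textbf{exactly one equilibrium}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The substance is that (d) implies (b). Condition (d) counts solutions of static equations. It contains no rate, no norm on the lifts, and no estimate that is uniform in the number of copies.

The proof has three stages. First, an acyclic arrangement of copies with one input and one output cannot have a large gain, since otherwise closing a loop would create a second equilibrium. Second, the supremum of the outputs of such arrangements defines a permutation-invariant seminorm, whose growth with the number of inputs selects $p$. Third, a duality argument converts the resulting $\ell_p$ estimate into local norms.

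\begin{remark}
The perturbations in (d) cannot be omitted. For $a(x)=\sin x$ on $[-1,1]$, every lift has one equilibrium, but $a'(0)=1$.
\end{remark}

\subsection{The Best Separable Rate}

For strictly coupled scalar nodes, the neighbours of a node can play the part of the perturbations. This gives an exact result.

\begin{theorem}\label{thm:scalar}
Under Assumption~\ref{as:scalar}, for $0<\alpha<1$ the following are equivalent:
\begin{enumerate}[(a)]
\item for every compact $S\subset X\times U$ and every $\beta>\alpha$, there is a separable metric with rate $\beta$ on $S$;
\item $\rho_*\le\alpha$;
\item there is one $p\in[1,\infty]$ such that, for every compact $S\subset X\times U$ and every $\beta>\alpha$, there is an $\ell_p$ metric with rate $\beta$ on $S$ whose weights are positive polynomials.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:scalar}.\end{proof}

In (c), let $S=B\times U'$ with $B$ a box, and put $e^i=\int\theta^i$. Since $e(B)$ is convex,
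\[
|e(a(x,u))-e(a(x',u))|_p\le\beta\,|e(x)-e(x')|_p
\]
for $x,x'\in B$ and $u\in U'$. So a network with $\rho_*<1$ becomes an ordinary $\ell_p$ contraction on $B$ after a polynomial change of coordinate at each node.

\subsection{A Prescribed Exponent}

Both theorems use the following fact. Allow the inputs, wiring and clamped values in \eqref{eq:lift} to vary with time, and consider
\begin{equation}\label{eq:Phi}
\Phi=\bm A_{T-1}\Pi_{T-1}\bm A_{T-2}\cdots\Pi_1\bm A_0 .
\end{equation}
Let $\Gamma_p(S,T)$ be the supremum of $|\Phi|_p$ over all $K$ and all solutions with $(x^{[k]}_t,u^{[k]}_t)\in S$ for $t<T$. Define
\[
\rho_p=\sup_{S\text{ compact}}\ \limsup_{T\to\infty}\Gamma_p(S,T)^{1/T}.
\]

\begin{proposition}\label{prop:fixed}
Let $p\in[1,\infty]$ and $\alpha>0$. Then $\rho_p\le\alpha$ if and only if, for every compact $S$ and every $\beta>\alpha$, there is an $\ell_p$ metric with rate $\beta$ on $S$.
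\end{proposition}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\section{Monotone Networks}

In this section the nodes are scalar and $A^{ij}>0$ for $(j,i)\in\Edges$, so the dynamics preserve the order of states. The copies can then be eliminated from the criterion.

\begin{definition}[Flow]
A \emph{flow} on $S$ is a joint probability law of a point $\omega=(x,u)\in S$ and an edge $(j,i)\in\Edges$ under which $(j,x^j)$ and $(i,a^i(x,u))$ have the same distribution. Its mean log-gain and its upstream and downstream entropies are
\[
\lambda=\mathbb E\log A^{ij}(\omega),\quad H_u=H(j\,|\,i,\omega),\quad H_d=H(i\,|\,j,\omega),
\]
where $H(\cdot\,|\,\cdot)$ is conditional Shannon entropy.
\end{definition}

A flow describes a displacement moving through the network in a stationary way. The entropy $H_d$ measures how much it splits, and $H_u$ how much it merges.

\begin{theorem}\label{thm:entropy}
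Suppose the nodes are scalar and $A^{ij}>0$ on all edges. For nonempty compact $S$, let $\beta_p(S)$ be the infimum of the rates of $\ell_p$ metrics on $S$. Then
\begin{align}
\log\beta_p(S)&=\max\{\lambda+sH_d+(1-s)H_u\},\label{eq:ent1}\\
\inf_p\log\beta_p(S)&=\max\{\lambda+\min(H_d,H_u)\},\label{eq:ent2}
\end{align}
where the maxima are over flows on $S$, and are $-\infty$ if there are none. The logarithm of the rate certified by weights $\theta$ and exponent $p$ is jointly convex in $(\log\theta,1/p)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:entropy}.\end{proof}

Under Assumption~\ref{as:scalar} with positive couplings, the statements of Theorem~\ref{thm:scalar} therefore hold if and only if
\[
\lambda+\min(H_d,H_u)\le\log\alpha
\]
for every compactly supported flow.

\section{Discussion}

\subsection{Conservatism of the $\ell_1$ Constraint}

The models in \cite{revay} are implicit. With scalar nodes and an input-independent left-hand side, they read $e^i(x^i_{t+1})=f^i(x_t,u_t)$. Monotonicity in the state and contraction are imposed through
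\begin{equation}\label{eq:rum}
E^{ii}>0,\qquad F\ge0,\qquad \bm 1^\top(\beta E-F)\ge0,
\end{equation}
where $E=\partial e/\partial x$ and $F=\partial f/\partial x$. Since $f=e\circ a$, the last inequality says exactly that $|E\delta|_1$ has rate $\beta$.

Suppose the couplings are positive and $f^i$ may be any function of the upstream states and the input. By \eqref{eq:ent1}, a network satisfies \eqref{eq:rum} on a compact set for some $e$ and some $\beta<1$ if and only if $\lambda+H_d<0$ for all flows there. Comparing with \eqref{eq:ent2}, any loss from fixing $p=1$ comes from flows that split more than they merge. If each node has at most $\bar d$ downstream neighbours, then $H_d\le\log\bar d$, and hence
\[
\beta_1(S)\le\bar d\,\inf_p\beta_p(S),
\]
whatever the size of the network.

\subsection{Linear Systems}

For linear systems the exponent $p=2$ suffices, and the diagonal scaling bound is determined by partial permutations alone.

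\begin{corollary}
Let $A$ be a real irreducible matrix with at least two nonzero entries in some row. With scalar nodes,
\[
\inf_{D\succ0\text{ diagonal}}|DAD^{-1}|=\sup_{K,\Pi}r\big(\Pi(I_K\otimes A)\big).
\]
\end{corollary}
\begin{proof}
The right side is $\rho_*$ for $a(x)=Ax$. It is at most the left side because $\Pi$ commutes with $I_K\otimes D$. For the converse, by scaling it suffices to treat $\rho_*<\beta<1$. Theorem~\ref{thm:scalar}, applied at the origin, gives $p$ and $D$ with $|DAD^{-1}|_p\le\beta$.

On a lift, take the Euclidean norm across the copies of each node, and then the $D$-weighted $\ell_p$ norm across nodes. Wirings do not increase this norm. The matrix $I_K\otimes A$ has norm at most $\beta$, by Gaussian averaging if $p<\infty$ \cite{mz} and by the triangle inequality if $p=\infty$. This norm is equivalent to $|\cdot|_2$ with constants independent of $K$. So $\rho_2\le\beta$, and Proposition~\ref{prop:fixed} at the origin shows that the left side is at most $\beta$.
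\end{proof}

\subsection{Scope}

The results concern discrete time and metrics that do not depend on time or input. For vector nodes, the local norms that we construct need not be quadratic. We do not characterize the additive structure of $f$, which is the other source of conservatism named in \cite{revay}. Finally, the criteria involve lifts of every size. The next section shows that no fixed size suffices in Theorem~\ref{thm:scalar}.

\section{Examples}

Let $X=U=\R^4$ and $h(y)=(y-\cos y)/2$, so that $h'$ ranges over $[0,1]$. For nonnegative parameters $\gamma_0,\gamma_1,\gamma_2$, consider
\begin{equation}\label{eq:ex}
a(x,u)=\begin{bmatrix}
\gamma_1h(x^1+x^2)\\
\gamma_1\big(x^1+x^2-h(x^1+x^2)\big)\\
\gamma_2\big(x^4+h(x^3-x^4)\big)\\
\gamma_2\big(x^4+h(x^3-x^4)\big)
\end{bmatrix}+\gamma_0\bm 1\bm 1^\top x+u .
\end{equation}
This network is monotone in both state and input, and it satisfies Assumption~\ref{as:scalar} when $\gamma_0>0$.

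\begin{proposition}\label{prop:ex}
Each of the following holds for some positive parameters in \eqref{eq:ex}.
\begin{enumerate}[(a)]
\item Given $p_0\in[1,\infty]$ and $\tau>0$: the norm $|\cdot|_{p_0}$ has rate below one on $X\times U$, but on some compact set no $\ell_p$ metric with $|1/p-1/p_0|\ge\tau$ does.
\item Given $K_0\ge1$: the network and all its lifts with at most $K_0$ copies are contracting, but on some finite set no separable metric has rate below one.
\end{enumerate}
\end{proposition}

\begin{proof}
The Jacobian is
\[
A=\diag(\gamma_1P\bm 1^\top,\ \gamma_2\bm 1Q^\top)+\gamma_0\bm 1\bm 1^\top,
\]
where $P$ and $Q$ range over all probability vectors in $\R^2$ as $x$ ranges over $B=[-2,2]^4$. Put $b(s)=\max(\gamma_12^{1-s},\gamma_22^s)$. Then $|A|_p\le b(s)+4\gamma_0$ everywhere.

Let $S=B\times U'$, with $U'$ compact and large enough to move any point of $B$ to any other in one step. Suppose an $\ell_p$ metric has rate $\beta$ on $S$, and let $\bar E=\diag(\max_{[-2,2]}\theta^i)$. Steering to the point where every weight is maximal shows that $|\bar EA\bar E^{-1}|_p\le\beta$ on $B$.

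Concentrate $P$ on whichever of nodes $1,2$ has the larger entry of $\bar E$. The corresponding row of $\bar EA\bar E^{-1}$ has two entries of at least $\gamma_1$. Concentrate $Q$ on whichever of nodes $3,4$ has the smaller entry. The corresponding column has two entries of at least $\gamma_2$. Hence $\beta\ge b(s)$.

For (a), let $s_0=1/p_0$, $\gamma_1=2^{s_0-1-\tau}$, $\gamma_2=2^{-s_0-\tau}$ and $0<4\gamma_0<1-2^{-\tau}$. Then $b(s)=2^{|s-s_0|-\tau}$, and the claim follows.

For (b), let $\gamma_1=\gamma_2=3/4$ and $0<\gamma_0<1/(24K_0)$. On a lift, use the $\ell_1$ norm of all copies of nodes $1,2$ plus the $\ell_\infty$ norm of all copies of nodes $3,4$. The Jacobian has norm at most $3/4+6K\gamma_0$, which is below one for $K\le K_0$.

On the other hand, $\min_sb(s)=3\sqrt2/4>1$. The inputs are additive and unrestricted, so every state is an equilibrium of every wiring for suitable inputs and clamped values. Thus $\rho_*$ is homogeneous of degree one in $(\gamma_0,\gamma_1,\gamma_2)$. If the parameters are scaled so that $\min_sb(s)=1$, Theorem~\ref{thm:scalar} forces $\rho_*\ge1$. So the original network has $\rho_*\ge3\sqrt2/4$, and some lift has an equilibrium with spectral radius above one. By the first paragraph of Appendix~\ref{app:scalar}, no separable metric has rate below one on its $K$ operating points.
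\end{proof}

If $\gamma_0=0$ in (b), then $\rho_*\le3/4$, yet no $\ell_p$ metric on $S$ has rate below one. So strict coupling cannot be dropped from Theorem~\ref{thm:scalar}.

\section{Conclusion}

For discrete-time networks on compact invariant domains, we have shown that a uniformly bounded separable contraction metric exists unless copies of arbitrarily small perturbations can be wired into a system with several equilibria. When it exists, it can be chosen of $\ell_p$ type. For strictly coupled scalar nodes we have also found the best contraction rate. For identification, this shows that $\ell_p$ metrics are a complete family of separable certificates in these settings, provided that $p$ is treated as an unknown.

\appendix

\subsection{Gates and Circuits}

A \emph{label} is a pair $(i,z)$ with $z\in X^i$. Two labels are within $\epsilon$ if they have the same node and their values differ by at most $\epsilon$.

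A \emph{gate} is a triple $(x,y,B)$ with $x,y\in X$ and $B\in\R^{n\times n}$. It has $N$ input slots labelled $(i,x^i)$ and $N$ output slots labelled $(i,y^i)$. The gates \emph{from $S$} are the triples $(x,a(x,u),A(x,u))$ with $(x,u)\in S$. The set of gates from $X\times U$ is $\Lib_0$. For a finite list of gates, $\bm B$ is the direct sum of their matrices.

A \emph{circuit} over a set of gates is a finite list of them, with repetition allowed, together with wires. Each wire joins an output slot to an input slot with the same label. No slot has two wires, and the gates form no directed cycle. Some unwired slots are designated as input or output \emph{ports}. If $\Pi$ is the wiring, the \emph{gain} $G(z)$ is the submatrix at the ports of the finite sum
\[
z^{-1}\bm B\sum_{t\ge0}(z^{-1}\Pi\bm B)^t .
\]
Series connection multiplies gains, parallel connection forms direct sums, and dropping ports takes submatrices.

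A \emph{link} from $c$ to $c'$ is a circuit with one input port, labelled $c$, and one output port, labelled $c'$. A \emph{path} is a link that is a chain of gates, each entered at a slot $j$ and left at a slot $i$ with $(j,i)\in\Edges$. For a path over $\Lib_0$, fix the inputs $u$ and the values at the other input slots, and let the initial value vary. The final value is then a $C^1$ function of the initial one, called the \emph{path map}. Its Jacobian at any point is $G(1)$ for the path starting there.

We write $\D_\tau(S)$ for the set of final labels of paths of $\tau$ gates from $S$. It is compact if $S$ is.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

An \emph{$\epsilon$-wiring} of a list of gates is a partial matching of output slots to input slots whose labels are within $\epsilon$. Cycles are allowed.

\begin{lemma}\label{lem:dual}
Let $\Lib$ be a compact set of gates, $p\in[1,\infty]$ and $\beta>0$. Suppose there are $T$, $\epsilon>0$ and $b<1$ such that
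\begin{equation}\label{eq:pseudo}
|\bm B(\Pi\bm B)^{T-1}|_p\le b\beta^T
\end{equation}
for every list of gates in $\Lib$ and every $\epsilon$-wiring. Then there is $V$ of the form \eqref{eq:lp} with $V(y,B\delta)\le\beta V(x,\delta)$ for all $(x,y,B)\in\Lib$ and all $\delta$.
\end{lemma}

\begin{proof}
First let $p<\infty$. Choose compact convex subsets of the $X^i$ that contain all values occurring in $\Lib$. Let $Z$ be the compact set of triples $(i,z,v)$ with $z$ in the $i$th subset and $|v|=1$. Extend each $w\in C(Z)$ to be positively homogeneous of degree $p$ in $v$. On $\Omega=\Lib\times\{|\delta|_p=1\}$ define the continuous function
\[
Dw=\sum_iw(i,x^i,\delta^i)-\sum_iw\big(i,y^i,(B\delta)^i/\beta\big).
\]
We claim that $Dw>0$ on $\Omega$ for some $w>0$.

\emph{Separation:} Suppose not. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ on $\Omega$ with $\int Dw\,d\mu\le0$ for all $w\ge0$. Write this as $\int w\,d\nu_{\rm in}\le\int w\,d\nu_{\rm out}$. Here $\nu_{\rm in}$ records the label and direction of each nonzero block $\delta^i$ with mass $|\delta^i|^p$, and $\nu_{\rm out}$ does the same for $(B\delta)^i/\beta$. Then $\nu_{\rm in}\le\nu_{\rm out}$ and $\nu_{\rm in}(Z)=1$.

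Fix $0<\kappa\le\epsilon$. Partition $Z$ into finitely many Borel cells, on each of which the node is constant and both $z$ and $v$ vary by at most $\kappa$. The mean of a bounded random vector lies in the convex hull of its range. So we may replace $\mu$ by a finitely supported probability measure without changing $\nu_{\rm in}(C)$ or $\nu_{\rm out}(C)$ for any cell $C$. Denote its atoms by $(g,\delta_g)$ and their masses by $\mu_g$.

\emph{An approximate eigenvector:} For $l=1,\dots,J$, take $\lceil\mu_ge^{p\kappa l}\rceil$ copies of each gate $g$, and give each the input vector $e^{-\kappa l}\delta_g$. Stack these vectors into $\bm\delta$, so that $|\bm\delta|_p^p\ge J$. Below, $O(\cdot)$ terms are uniform in $J$ and $j$.

Say that a block $\xi$ has level $j\in\mathbb Z$ if $e^{-\kappa(j+1)}<|\xi|\le e^{-\kappa j}$. The nonzero input and output blocks of the atoms have levels in some interval $[-j_0,j_0]$. Let $j_0<j\le J-j_0$. A block $\xi$ of an atom, of level $j'$, appears at level $j$ in the copies with $l=j-j'$, and $|\xi|^p\le e^{-p\kappa j'}<e^{p\kappa}|\xi|^p$. Hence, in cell $C$ and at level $j$,
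\begin{align*}
\#\{\text{blocks of }\bm\delta\}&\le e^{p\kappa(j+1)}\nu_{\rm in}(C)+O(1),\\
\#\{\text{blocks of }\bm B\bm\delta/\beta\}&\ge e^{p\kappa j}\nu_{\rm in}(C).
\end{align*}

Within each cell and level, match as many outputs to inputs as possible. This is an $\epsilon$-wiring $\Pi$. The unmatched input blocks at such a level $j$ contribute at most $e^{p\kappa}-1+O(e^{-p\kappa j})$ to $|\bm\delta|_p^p$. The remaining $O(1)$ levels contribute $O(1)$. A matched output differs from its input block $\xi$ by at most $(e^\kappa-1+\kappa)|\xi|$. Therefore
\[
\limsup_{J\to\infty}\frac{|\beta^{-1}\Pi\bm B\bm\delta-\bm\delta|_p^p}{|\bm\delta|_p^p}\le(e^\kappa-1+\kappa)^p+e^{p\kappa}-1 .
\]
The right side tends to zero with $\kappa$, and $|\Pi\bm B|_p$ is uniformly bounded. Telescoping over $T$ steps gives $|(\beta^{-1}\Pi\bm B)^T|_p>b$ for small $\kappa$ and large $J$. This contradicts \eqref{eq:pseudo} and proves the claim.

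\emph{Norms:} Adding $w(i,z,-v)$ makes $w$ even and preserves $Dw>0$. Let $\hat w$ be its convex envelope in $v$. Then $\sum_i\hat w(i,y^i,(B\delta)^i/\beta)$ is a convex minorant of $\sum_iw(i,x^i,\delta^i)$. The envelope of a sum in separate variables is the sum of the envelopes, so $D\hat w\ge0$.

The function $\hat w$ is convex, even, $p$-homogeneous and positive off zero, so $\hat w^{1/p}$ is a norm. It is continuous in $z$ because multiplicative bounds pass to envelopes. Extend it to all of $X^i$ by nearest-point projection. This gives $V$.

For $p=\infty$, the reversed gates $(y,x,B^\top)$ satisfy \eqref{eq:pseudo} with $p=1$. Apply the case just proved and take dual norms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Given an $\ell_p$ metric on $S$, take its $\ell_p$ sum over the copies. Each $\bm A_t$ multiplies this by at most $\beta$, and each wiring only permutes or deletes terms. The local norms are uniformly equivalent to $|\cdot|$ on compact sets, so $\Gamma_p(S,T)\le C\beta^T$.

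Conversely, let $\rho_p<\beta$. Enlarge $S$ to a compact set $S'$ containing all $(x',u)\in X\times U$ with $(x,u)\in S$ and $x'$ within a fixed small distance of $x$. Choose $T$ with $\Gamma_p(S',T)<\beta^T$.

Given gates from $S$ and an $\epsilon$-wiring $\Pi$, run the lift with wiring $\Pi$ from their operating points, clamping unwired slots at their initial values. The largest displacement $d_t$ of a slot from its initial value satisfies $d_{t+1}\le Ld_t+\epsilon$, where $L$ bounds $|A|_\infty$ on $S'$. So for small $\epsilon$ the solution stays in $S'$ for $T$ steps. The matrices $\bm A_t$ are block diagonal, so uniform continuity gives $|\bm A_t-\bm A_0|_p\to0$ for $t<T$ as $\epsilon\to0$, uniformly in the number of gates. Thus \eqref{eq:pseudo} holds for some $\epsilon>0$ and $b<1$, and Lemma~\ref{lem:dual} applies.
\end{proof}

\subsection{Selection of the Exponent}

Fix a set of gates $\Lib\supset\Lib_0$, a number $\alpha>0$ and a label $c_*$. In this subsection all circuits are over $\Lib$ and all gains are evaluated at $z=\alpha$. Consider two properties, the second of which refers to a set of labels $\D\ni c_*$.
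\begin{enumerate}[(P1)]
\item Every link from a label to itself has $r(G)\le1$.
\item There is an integer $R$ such that, for each $c\in\D$, every matrix of the appropriate size and of norm at most one equals $\sum_{l=1}^R\lambda_lG_l$, where $|\lambda_l|\le R$ and the $G_l$ are gains of links from $c_*$ to $c$. The same holds for links from $c$ to $c_*$.
\end{enumerate}

\begin{lemma}\label{lem:exponent}
Suppose (P1) holds, and (P2) holds for $\{c_*\}$. Then there is $p\in[1,\infty]$ with the following property. If $S$ is compact and (P2) holds for $\{c_*\}\cup\D_\tau(S)$ for some $\tau$, then $\limsup_T\Gamma_p(S,T)^{1/T}\le\alpha$.
\end{lemma}

\begin{proof}
\emph{An invariant seminorm:} Let $G$ be the gain of a link from $c_*$ to itself, and let $|Q|\le1$. By (P2) and (P1),
\[
|\tr(GQ)|\le\sum_l|\lambda_l|\,|\tr(GG_l)|\le nR^2,
\]
so $|G|\le nR^2$. This is the usual trace argument for irreducible matrix semigroups.

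Let $\zeta=(\zeta_1,\zeta_2,\dots)$ be a finitely supported sequence of vectors at the node of $c_*$. Define
\[
\|\zeta\|_*=\sup\big|G\,(\zeta_{k_1},\dots,\zeta_{k_m})\big| .
\]
The supremum is over distinct indices $k_1,\dots,k_m$ and over circuits with $m$ input ports and one output port, all labelled $c_*$. Each block of $G$ is the gain of a link, so this is a finite seminorm.

It is invariant under permutations and does not increase when entries are deleted. By convexity, multiplying the entries by scalars in $[-1,1]$ therefore increases it by a factor of at most two. By series connection, $\|G\zeta\|_*\le\|\zeta\|_*$ for every circuit whose ports are all labelled $c_*$.

\emph{The exponent:} Fix a unit vector $v$, and let $\varphi(m)=\|(v,\dots,v)\|_*$ with $m$ entries. Then $\varphi$ is nondecreasing and $\varphi(km)\le m\varphi(k)$. Applying (P2) to the identity matrix shows that $\varphi(1)>0$.

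The positive integers form a commutative semigroup under multiplication. So there is a mean $\mathfrak m$ on bounded sequences that is invariant under each substitution $k\mapsto mk$ \cite{day}. Put
\[
\psi(m)=\mathfrak m_k\log\frac{\varphi(km)}{\varphi(k)} .
\]
Then $\psi(mm')=\psi(m)+\psi(m')$, $\psi$ is nondecreasing, and $0\le\psi(m)\le\log m$. Comparing powers of $m$ with powers of two gives $\psi(m)=s\log m$ for some $s\in[0,1]$. Let $p=1/s$. This choice does not involve $S$.

\emph{A bound for bounded vectors:} Let (P2) hold for $\D$ with constant $R$, and put $M=4R^4$. Let $G$ be the gain of a circuit with $m$ input ports and $m'$ output ports, all labelled in $\D$. Let $|\xi|_\infty,|\chi|_\infty\le1$, and set
\[
\bm Q=\diag(\xi_kv^\top),\qquad \bm Q'=\diag(v\chi_k^\top).
\]
Expanding each block by (P2) writes $\bm Q'G\bm Q$ as a sum of $R^2$ terms. Each term is the gain of a circuit with all ports labelled $c_*$, multiplied on both sides by blockwise scalars of size at most $R$. So $\bm Q'G\bm Q$ increases $\|\cdot\|_*$ by a factor of at most $M$.

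It maps $(v,\dots,v)$ to the sequence with entries $\chi_k^\top(G\xi)_k\,v$. Averaging over permutations of these $m'$ entries gives
\[
|\chi^\top G\xi|\,\varphi(m')/m'\le M\varphi(m).
\]
Applied to $k$ parallel copies of the circuit, this reads $|\chi^\top G\xi|\le Mm'\varphi(km)/\varphi(km')$. Taking logarithms and applying $\mathfrak m$ yields
\begin{equation}\label{eq:weak}
|\chi^\top G\xi|\le M\,m^s(m')^{1-s}.
\end{equation}
By dropping ports, $m$ and $m'$ may be taken to be the numbers of nonzero blocks of $\xi$ and $\chi$.

\emph{A bound for all vectors:} If $s=1$ or $s=0$, take $m=1$ or $m'=1$ respectively to get $|G|_p\le M$. Otherwise let $\sigma=\min(s,1-s)$, let $p'$ be the conjugate exponent, and let $\Lambda\ge\max(1,|G|_1,|G|_\infty)$.

Rank the blocks of an arbitrary $\xi$ by decreasing norm, and let $\xi^{(k)}$ keep those with ranks in $[2^k,2^{k+1})$, for $k\ge0$. Define $\chi^{(l)}$ in the same way. Put $b_k=2^{ks}|\xi^{(k)}|_\infty$ and $b'_l=2^{l(1-s)}|\chi^{(l)}|_\infty$. Then $|b|_p\le2|\xi|_p$ and $|b'|_{p'}\le2|\chi|_{p'}$. By \eqref{eq:weak} and the definition of $\Lambda$, for any $\kappa\in(0,1)$,
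\begin{align*}
|\chi^{(l)\top}G\xi^{(k)}|&\le b_kb'_l\min\big(M,\Lambda2^{-\sigma|k-l|}\big)\\
&\le b_kb'_l\,M\Lambda^\kappa2^{-\kappa\sigma|k-l|}.
\end{align*}
Summing by Young's convolution inequality gives
\begin{equation}\label{eq:strong}
|G|_p\le C_\kappa\Lambda^\kappa,
\end{equation}
with $C_\kappa$ independent of the circuit. This also covers $s\in\{0,1\}$.

\emph{Transition matrices:} Let $L\ge\alpha$ bound $|A|_1$, $|A|_p$ and $|A|_\infty$ on $S$. For $T>\tau$, split \eqref{eq:Phi} as $\Phi=\Phi''\Pi_\tau\Phi'$, where $\Phi'$ covers the first $\tau$ steps. A block row of $\Pi_\tau\Phi'$ or of $\Phi$ vanishes unless its label lies in $\D_\tau(S)$.

Unrolled in time, the last $T-\tau$ steps form a circuit with gain $\alpha^{\tau-T}\Phi''$. Keep only the ports labelled in $\D_\tau(S)$, and apply \eqref{eq:strong} with $\Lambda=(L/\alpha)^T$. This gives
\[
\Gamma_p(S,T)\le C_\kappa L^\tau\alpha^{T-\tau}(L/\alpha)^{\kappa T}.
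\]
Take $T$th roots, let $T\to\infty$, and then let $\kappa\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Lib_\eta$ be the set of gates $(x,y,B)$ such that $B$ has the sparsity of the graph and, for some $u$, both $|y-a(x,u)|\le\eta$ and $|B-A(x,u)|\le\eta$.

\begin{lemma}\label{lem:unique}
Suppose Theorem~\ref{thm:main}(d) holds, and let $\eta>0$ satisfy $3\eta(1+\max_X|x|)\le\epsilon$. Then every link over $\Lib_{2\eta}$ from a label $(i,z)$ to itself has $r(G(1))\le1$.
\end{lemma}

\begin{proof}
Realize the $k$th gate $(x_k,y_k,B_k)$, with its input $u_k$, by the map
\begin{multline*}
x\mapsto a(x,u_k)+y_k-a(x_k,u_k)\\
+\big(B_k-A(x_k,u_k)+\Delta_k\big)(x-x_k),
\end{multline*}
where $\Delta_k$ has the sparsity of the graph and $|\Delta_k|<\eta$. This map is of the form \eqref{eq:pert}.

Feed $w\in X^i$ to the input port, clamp the other unwired input slots at their labels, and evaluate the gates in order. Let $h_\Delta(w)$ be the value at the output port. Then $h_\Delta(z)=z$ for all $\Delta$, the point $z$ is interior to $X^i$, and the Jacobian of $h_0$ at $z$ is $G(1)$.

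A ring of such realized links is a lift of $a_\epsilon$. Its equilibria correspond to the fixed points of the composition of the maps $h_\Delta$, and $z$ is one of these. Assuming $r(G(1))>1$, we construct a second.

\emph{Escape from $z$:} Split $\R^{n_i}=W_+\oplus W_-$ into invariant subspaces of $G(1)$, where $W_+\ne0$ corresponds to the eigenvalues of modulus above one. Use norms adapted to this splitting. On a small open ball $O$ about $z$, the map $h_0$ preserves the cone $|v_-|\le|v_+|$ of differences between points, and expands $|v_+|$ in that cone by a fixed factor above one.

So two points whose $h_0$-orbits remain in $O$ cannot differ by a nonzero element of $W_+$. Hence every nonempty open subset of $X^i$ contains a point whose $h_0$-orbit meets the compact set $Y=X^i\setminus O$. In particular, $Y$ is nonempty.

\emph{Control away from $z$:} Since $G(1)\ne0$, the link contains a path from port to port. Fix one. Call $(w,\Delta)$ \emph{regular} if the value at the slot where this path enters its last gate differs from that slot's label.

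If the value entering a gate $k$ along the path differs from its label, varying $\Delta_k$ moves the value leaving it over an open set. By acyclicity, this does not change the inputs of gate $k$ or of earlier gates on the path. Choosing the $\Delta_k$ in order along the path therefore gives a regular pair for each $w\ne z$.

At a regular pair, $h_\Delta(w)$ is a surjective affine function of the last gate's $\Delta_k$. So the values $h_\Delta(w)$ over regular pairs with given $w$ contain an open set. Moreover, any small change of $w$ can be compensated, leaving $h_\Delta(w)$ unchanged and the pair regular.

\emph{A second equilibrium:} Write $w\to w'$ if $w'=h_0^t(h_\Delta(w))$ for a regular pair $(w,\Delta)$ and some $t\ge0$. We have shown that each $w\in Y$ has a successor in $Y$, and that the predecessors of any point form a relatively open set.

By compactness, finitely many points of $Y$ supply a successor for every point of $Y$, including themselves. They therefore contain a cycle. The composition of maps along that cycle fixes both $z$ and a point of $Y$, contradicting (d).
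\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)$\Leftrightarrow$(b):} Compactness shows that (b) implies (a). Conversely, summing a uniformly bounded sum-separable metric over the copies gives $|\Phi\xi|_q\le C\beta^T|\xi|_q$. If $q\ge1$, then $\rho_q\le\beta$. If $q<1$, take $\xi$ with one nonzero block and use $|\cdot|_1\le|\cdot|_q$ to get $\rho_1\le\beta$. A max-separable metric gives $\rho_\infty\le\beta$ in the same way. Now apply Proposition~\ref{prop:fixed}.

\emph{(b)$\Rightarrow$(c)$\Rightarrow$(d):} By compactness, the metric has rate below one for $a_\epsilon$ when $\epsilon$ is small. Its $\ell_p$ sum over the copies has the same rate for every lift. Since $X^K$ is convex, every lift is contracting. An equilibrium exists by Brouwer's theorem, and contraction makes it unique.

\emph{(d)$\Rightarrow$(b):} Take $\eta$ as in Lemma~\ref{lem:unique}, $L=\max|A|$ and $\alpha=(L+\eta)/(L+2\eta)<1$. If $(x,y,B)\in\Lib_\eta$, then $(x,y,B/\alpha)\in\Lib_{2\eta}$. So Lemma~\ref{lem:unique} gives (P1) for $\Lib_\eta$ and $\alpha$. It remains to verify (P2). Gains are now evaluated at $\alpha$.

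We first bound the gains of all paths over $\Lib_0$. Consider a path whose two end labels are within $\eta$. Let $P$ be the gain of all but its last gate, and $A^{ij}$ the block traversed in the last gate. Within $\Lib_\eta$ we may move the last output to close the path, and add any $\Delta$ with $|\Delta|\le\eta$ to that block. By (P1),
\[
|\tr((A^{ij}+\Delta)P)|\le n\alpha .
\]
Hence $|P|\le2n/\eta$, and the gain of this path is at most $2nL/(\alpha\eta)$.

Partition the labels into finitely many cells of diameter at most $\eta$. Given any path, cut it at its last visit to the cell where it starts, advance by one gate, and repeat. No cell is a starting cell twice. So the path splits into a bounded number of nearly closed paths and single gates. All paths over $\Lib_0$ therefore have gain at most some constant $C$.

By convexity, the path map of $\tau$ gates is $C\alpha^\tau$-Lipschitz. Choose $\tau\ge1$ with $C\alpha^\tau\operatorname{diam}X\le\eta$. Let $\D=\D_\tau(X\times U)$ and fix $c_*\in\D$.

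Let $c$ be any label, and let $c'\in\D$ be the end of a path of $\tau$ gates. From $c$, walk to the first node of that path in at most $N$ steps, and then apply its path map. This ends within $\eta$ of $c'$. Moving the last output gives a path over $\Lib_\eta$ from $c$ to $c'$, with $\ell\le\tau+N$ gates and unperturbed Jacobians.

Add either $0$ or $\Delta_t$, with $|\Delta_t|\le\eta$, to the $t$th traversed block. The alternating sum of the resulting $2^\ell$ gains is $\alpha^{-\ell}\Delta_\ell\cdots\Delta_1$. Rank-one choices of the $\Delta_t$ make this equal to $(\eta/\alpha)^\ell Q$, for any prescribed rank-one $Q$ with $|Q|\le1$. Every matrix of norm at most one is a sum of at most $n$ such matrices. This proves (P2).

Lemma~\ref{lem:exponent} now gives $\rho_p\le\alpha<1$ for some $p$, and Proposition~\ref{prop:fixed} gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

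\begin{proof}
Clearly (c) implies (a). Suppose a separable metric has rate $\beta$ on the finitely many operating points of an equilibrium of a lift. Its sum, or maximum, over the copies is multiplied by at most $\beta^q$ under $\Pi\bm A$. The lower bound in Definition~\ref{def:sep} gives $|(\Pi\bm A)^t\bm\delta|=O(\beta^t)$ for each $\bm\delta$, so $r(\Pi\bm A)\le\beta$. Thus (a) implies (b).

Now assume (b). We verify the hypotheses of Lemma~\ref{lem:exponent} for $\Lib_0$.

\emph{Property (P1):} The gain of a link from a label to itself is a real polynomial in $1/z$ with no constant term. If $|G(\alpha)|>1$, then $G(z)^2=1$ for some real $z>\alpha$. Close two copies of the link into a ring, and clamp the unwired input slots at their labels. This is a lift at equilibrium. Its loop gain at $z$ is one, so $z$ is an eigenvalue of its Jacobian. This contradicts (b).

\emph{Moving the ends of a path:} Every path has nonzero gain. A path of at least $N$ gates enters a node with two upstream neighbours. Otherwise it would contain a cycle with no other incoming edges, which by strong connectivity would be the whole graph.

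At that gate, the value of the other upstream neighbour is free, and the final value of the path has nonzero derivative with respect to it. The implicit function theorem gives the following.
\begin{itemize}
\item[($*$)] If a path of at least $N$ gates joins $c$ to $c'$, then every pair of labels near $(c,c')$ is joined by a path of the same length and nearly the same gain.
\end{itemize}

\emph{Recurrent labels:} Call a label \emph{recurrent} if a path joins it to itself. We claim that a recurrent label $(i,z)$ can be reached from every label. Let $g$ be the path map of its closed path traversed twice. Then $g$ is an increasing map of the interval $X^i$ into itself, and by (P1) it has $g'<1$ at every fixed point. So $g(y)-y$ crosses zero only downwards, $z$ is its only zero, and all orbits of $g$ converge to $z$. From any label, walk to node $i$, iterate $g$, and finish exactly at $z$ by ($*$).

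Next let $S$ be compact. The pairs of labels joined by $N$ gates from $S$ form a compact set. By ($*$) there is $\epsilon>0$ such that the end of any such path can be moved to any label within $\epsilon$. For $\tau$ large enough, every path of $\tau$ gates from $S$ has two labels within $\epsilon$ among those at positions $0,N,2N,\dots$. Moving the later one onto the earlier one shows that the earlier one is recurrent. So every label in $\D_\tau(S)$ is reachable from a recurrent label.

\emph{Property (P2):} If there is no recurrent label, then $\D_\tau(S)$ is empty and $\Phi=0$ for $T\ge\tau$. In that case $\rho_p=0$ for all $p$.

Otherwise fix a recurrent label $c_*$, independently of $S$. Each $c\in\{c_*\}\cup\D_\tau(S)$ is joined to and from $c_*$ by paths, which can be lengthened using the closed path at $c_*$. By ($*$) and compactness, these paths can be chosen with gains uniformly bounded away from zero. For scalar nodes this is (P2).

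Lemma~\ref{lem:exponent} gives one $p$ with $\rho_p\le\alpha$. Proposition~\ref{prop:fixed} then gives continuous weights with a rate strictly between $\alpha$ and $\beta$. Approximating them uniformly on the relevant compact sets by positive polynomials proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{proof}
The argument follows the pattern of the classical variational formulas for principal eigenvalues \cite{donsker}. Let $B$ be positive on the edges and zero elsewhere. Then
\[
|B|_p=\sup_{P,Q}\sum_{(j,i)\in\Edges}Q_i^{1-s}B^{ij}P_j^s,
\]
where $P$ and $Q$ range over positive probability vectors. By the Gibbs variational principle, the logarithm of the sum is the maximum, over laws of an edge $(j,i)$, of $\mathbb E\log(Q_i^{1-s}B^{ij}P_j^s)+H(i,j)$. Optimizing over $P$ and $Q$ gives
\[
\log|B|_p=\max\big\{\mathbb E\log B^{ij}+sH(i|j)+(1-s)H(j|i)\big\}.
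\]

Apply this to $B=E(a(x,u))A(x,u)E(x)^{-1}$, and write $\vartheta^i=\log\theta^i$. The logarithm of the rate certified on $S$ is the maximum, over all laws $\mu$ on $S\times\Edges$, of
\[
\lambda+sH_d+(1-s)H_u+\mathbb E\big[\vartheta^i(a^i(x,u))-\vartheta^j(x^j)\big].
\]
This expression is continuous and affine in $(\vartheta,s)$, which proves the convexity statement.

It is also concave and weakly upper semicontinuous in $\mu$. Indeed, $H_d$ is the infimum of $-\mathbb E\log k(i|j,\omega)$ over positive probability kernels $k$ that are continuous in $\omega$, and similarly for $H_u$. The set of laws is convex and weakly compact. By Sion's minimax theorem \cite{sion}, the infimum over $\vartheta$, or over $(\vartheta,s)$, may be exchanged with the maximum over $\mu$.

The infimum of the last term over continuous $\vartheta$ is zero if $\mu$ is a flow, and $-\infty$ otherwise. This gives \eqref{eq:ent1}. Minimizing over $s$ as well gives \eqref{eq:ent2}.
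\end{proof}

\begin{thebibliography}{99}
\bibitem{lohmiller} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{forni} F. Forni and R. Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{revay} M. Revay, J. Umenberger, and I. R. Manchester, ``Distributed identification of contracting and/or monotone network dynamics,'' arXiv:2107.14309, 2021.
\bibitem{manchester} I. R. Manchester and J.-J. E. Slotine, ``On existence of separable contraction metrics for monotone nonlinear systems,'' \emph{IFAC-PapersOnLine}, 2017, arXiv:1704.02676.
\bibitem{berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{dirr} G. Dirr, H. Ito, A. Rantzer, and B. S. R\"uffer, ``Separable Lyapunov functions for monotone systems: constructions and limitations,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol. 20, 2015.
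\bibitem{russo} G. Russo, M. di Bernardo, and E. D. Sontag, ``A contraction approach to the hierarchical analysis and design of networked systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{coogan} S. Coogan, ``A contractive approach to separable Lyapunov functions for monotone systems,'' \emph{Automatica}, vol. 106, 2019.
\bibitem{kawano} Y. Kawano, B. Besselink, and M. Cao, ``Contraction analysis of monotone systems via separable functions,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{bessaga} C. Bessaga, ``On the converse of the Banach fixed-point principle,'' \emph{Colloq. Math.}, vol. 7, 1959.
\bibitem{daskalakis} C. Daskalakis, C. Tzamos, and M. Zampetakis, ``A converse to Banach's fixed point theorem and its CLS completeness,'' arXiv:1702.07339, 2017.
\bibitem{khammash} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
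\bibitem{shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{megretski} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol. 3, 1993.
\bibitem{bercovici} H. Bercovici, C. Foias, P. P. Khargonekar, and A. Tannenbaum, ``On a lifting theorem for the structured singular value,'' \emph{J. Math. Anal. Appl.}, vol. 187, 1994.
\bibitem{shalit} O. M. Shalit and E. Shamovich, ``A spectral radius for matrices over an operator space,'' arXiv:2501.01325, 2025.
\bibitem{krivine} J.-L. Krivine, ``Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es,'' \emph{Ann. of Math.}, vol. 104, 1976.
\bibitem{aubrun} G. Aubrun and I. Nechita, ``The multiplicative property characterizes $\ell_p$ and $L_p$ norms,'' arXiv:1102.2618, 2011.
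\bibitem{mz} J. Marcinkiewicz and A. Zygmund, ``Quelques in\'egalit\'es pour les op\'erations lin\'eaires,'' \emph{Fund. Math.}, vol. 32, 1939.
\bibitem{day} M. M. Day, ``Amenable semigroups,'' \emph{Illinois J. Math.}, vol. 1, 1957.
\bibitem{donsker} M. D. Donsker and S. R. S. Varadhan, ``On a variational formula for the principal eigenvalue for operators with maximum principle,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 72, 1975.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\end{thebibliography}

\end{document}
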